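\documentclass[11pt]{amsart}

\usepackage{amssymb}
\usepackage{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}

\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\theoremstyle{remark}
\newtheorem*{rmk}{Remark}

\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\one}{\mathbf 1}

\title[Optimal node numberings for STAR]{Optimal node numberings for the \textsl{STAR} method, with many individuals per taxon}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\begin{abstract}
Generalized STAR methods infer a species tree by numbering the nodes of gene trees and averaging the resulting distances between taxa. We determine, up to constant factors, how much a change of numbering can help with a recent rapid radiation under the multispecies coalescent. Fix $n\ge4$ taxa, with pendant edges of length $t$ and internal edges of length $f\to0$. Suppose error-free gene trees relate $k$ individuals per taxon, and $m\asymp\min(k,1/t)$ is large. With the best numbering, the number of loci needed is of order $f^{-2}m^{-\alpha}\sqrt{\log m}$, where $\alpha=4\sqrt2-3\approx2.657$ for the rooted topology and $\alpha=2\sqrt6-2\approx2.899$ for the unrooted one. The lower bound applies even to methods that use the intertaxon tables of all numberings together. For the standard numbering the exponents are only $1$ and $2$.
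\end{abstract}

\maketitle

\section{Introduction}

When several species arise in quick succession, incomplete lineage sorting leaves little trace of their order of divergence in any one gene tree, and many loci are needed to recover it. If the radiation is also recent, there is a second remedy. Lineages sampled from one species have had little time to coalesce, so sampling more individuals sends more lineages through the short ancestral populations. The benefit has long been seen in simulations \citep{MK06}, but how much of it is realized depends on the method of inference.

\medskip

Our subject is the STAR method of \citet{Liu09}. It numbers each node of a rooted topological gene tree according to its depth, reads these numbers as distances, and averages over loci and individuals. A species tree is then built from the resulting table by UPGMA or Neighbor Joining (NJ). \citet{ADR13} proved this consistent under the multispecies coalescent, and showed that the standard numbering belongs to a large family of consistent ones. They asked whether some members of the family are more efficient than others. They also suggested that UPGMA might be a better choice than NJ, because the expected table is ultrametric, and that the results of many numberings might usefully be compared.

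The quantitative results closest to these questions concern one individual per taxon. \citet{Roch13} found that on three taxa the error probability of STAR decays at a rate of about $\frac34f^2$ per locus when the internal edge length $f$ is small, and named multiple alleles as a case for further study. \citet{Roch18} gave a variance lower bound for the internode distances of NJ$_{st}$ \citep{LY11}, a method that \citet{ADR18} had identified with a generalized STAR method and shown how to use consistently with several individuals. For the quartet method ASTRAL, \citet{SRM18} showed that order $f^{-2}\log n$ loci are necessary and sufficient. We know of no earlier result that compares the efficiencies of node numberings.

\medskip

We find the best numbering, up to a constant factor, for a recent rapid radiation. The number of taxa $n\ge4$ is fixed, all pendant edges have length $t$, all internal edges have length $f$, and $k$ individuals are sampled per taxon. Gene trees are known without error. As $f\to0$, the number of loci required is of order $1/(f^2g)$, where the \emph{gain} $g$ depends on an effective number of lineages per taxon, $m\asymp\min(k,1/t)$. For large $m$ we show that the gains are of the following orders.
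\[
\begin{array}{l|cc}
&\text{rooted topology}&\text{unrooted topology}\\ \hline
\text{standard numbering}\rule{0pt}{14pt}& m\log^2m& m^2\log^2m\\[3pt]
\text{best numbering}& m^{4\sqrt2-3}/\sqrt{\log m}& m^{2\sqrt6-2}/\sqrt{\log m}
\end{array}
\]

The second row is attained by giving gene tree edges lengths that \emph{grow} geometrically with depth over a suitable range, with ratio $\sqrt2$ for UPGMA and $\sqrt{3/2}$ for NJ. It cannot be improved by another tree building method, by choosing the numbering from the tables, or by combining the intertaxon tables of all numberings in any way. We also show that UPGMA with a fixed numbering is confined to the first column even when only the unrooted topology is wanted. In this setting, then, building the tree by UPGMA rather than NJ costs a power of $m$.

The exponents come from the shape of a Yule tree. Evidence for a short edge lies in coalescences near the tips of the gene tree, whose depths are roughly Poisson with mean $2\log m$. The variance contributed by depth $d$ decays like $2^{-d}$ for rooted comparisons and like $(2/3)^d$ for unrooted ones. Signal and noise are best balanced at depths $2\sqrt2\log m$ and $\sqrt6\log m$, which only a vanishing fraction of lineages reach. To analyze these depths we use exponential tilting, a standard tool for the profile of binary search trees \citep{CKMR05}. Our separation of the two kinds of noise follows the decomposition of $U$-statistics by \citet{Hoeffding48}.

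\section{Multiple individuals and geometric node numbering schemes}

Fix $n\ge4$ taxa and an error probability $\epsilon\in(0,1/2)$. The constants implied by $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $n$ and $\epsilon$. Logarithms are natural.

For a rooted binary topology $\psi$, consider the species tree whose internal edges have length $f$ and whose pendant edges have length $t\ge0$, in coalescent units. At each of $N$ independent loci, $k$ individuals are sampled from every taxon. Each pair of lineages in a common population coalesces at rate $1$, and we observe the rooted topological gene tree on $nk$ leaves.

Let $1/m$ be the probability that two individuals drawn with replacement from one taxon's sample have a common ancestor by the top of its pendant edge:
\[
1/m=1-(1-1/k)e^{-t}.
\]
We assume $m\ge2$, in which case $m\asymp\min(k,1/t)$.

\medskip

Write $J_{xy}$ for the depth of the most recent common ancestor (MRCA) of leaves $x,y$ on a gene tree, the root having depth $0$. For a real sequence $b=(b_1,\dots,b_{nk-2})$, put $G(d)=b_1+\dots+b_d$, with $G(0)=0$. For distinct taxa $i,j$ define
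\[
S_b(i,j)=\frac1{k^2}\sum_{x\text{ from }i}\ \sum_{y\text{ from }j}G(J_{xy}),
\]
and let $\bar S_b$ be the average of this table over the loci.

When $b$ is non-negative and non-zero we call it a \emph{node numbering scheme}. It is then an edge length sequence in the sense of \citet{ADR13}: nodes at depth $d$ are numbered $a_0-G(d)$, and the STAR distances between taxa are $2a_0-2\bar S_b(i,j)$. The constant $a_0$ has no effect on UPGMA or NJ. The standard scheme has $b_d=1$ for all $d$. Changing $b_1$ to $1/2$ and applying NJ gives NJ$_{st}$ \citep{ADR18}.

\begin{defn}
For $\rho>1$, the \emph{geometric scheme} of ratio $\rho$ is $b_d=\rho^d$. The \emph{windowed scheme} of ratio $\rho$ has $b_d=\rho^d$ if $|d-2\rho\log m|\le\sqrt{\log m}$, and $b_d=0$ otherwise.
\end{defn}

\begin{defn}
A method is \emph{STAR-based} if it uses the gene trees only through the collection of all values $\bar S_b(i,j)$, for all $b$ and all $i\ne j$. It may be randomized, and may depend on $k,t,f$ and $N$.
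\end{defn}

Given a method, and either the rooted or the unrooted topology as its target, let $N(f)$ be the least number of loci with which it is correct with probability at least $1-\epsilon$ for every $\psi$. We say that it has
\[
\text{gain}\gtrsim g\ \text{ if }\ \limsup_{f\to0}f^2N(f)\lesssim\frac1g,
\qquad
\text{gain}\lesssim g\ \text{ if }\ \liminf_{f\to0}f^2N(f)\gtrsim\frac1g,
\]
and gain $\asymp g$ if both hold. In these limits $k$ and $t$ are fixed, as is the scheme when a single one is specified. Finally, set
\[
g_r(m)=\frac{m^{4\sqrt2-3}}{\sqrt{\log m}},\qquad
g_u(m)=\frac{m^{2\sqrt6-2}}{\sqrt{\log m}}.
\]

\begin{thm}\label{thm:main}
For the species trees above, there is an $m_0=m_0(n)$ such that the following hold whenever $m\ge m_0$.
\begin{enumerate}
\item[(a)] Every STAR-based method has gain $\lesssim g_r(m)$ for the rooted topology, and gain $\lesssim g_u(m)$ for the unrooted topology.
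\item[(b)] UPGMA with the windowed scheme of ratio $\sqrt2$ has gain $\asymp g_r(m)$ for the rooted topology. NJ with the windowed scheme of ratio $\sqrt{3/2}$ has gain $\asymp g_u(m)$ for the unrooted topology. The geometric schemes of the same ratios, which do not require knowledge of $m$, lose at most a factor of order $\sqrt{\log m}$.
\item[(c)] With any node numbering scheme, UPGMA has gain $\lesssim g_r(m)$ even for the unrooted topology.
\end{enumerate}
\end{thm}

\begin{thm}\label{thm:standard}
In the same setting, let $b_1\in\{1/2,1\}$ and $b_d=1$ for $d\ge2$. Then UPGMA has gain $\asymp m\log^2m$ for either target, and NJ has gain $\asymp m^2\log^2m$ for the unrooted topology. Any method using only this $\bar S_b$ has gain $\lesssim m\log^2m$ for the rooted topology and $\lesssim m^2\log^2m$ for the unrooted one.
\end{thm}

Section \ref{sec:snr} expresses gains as ratios of signal to noise, Section \ref{sec:yule} bounds these ratios on a Yule tree, and Section \ref{sec:proofs} completes the proofs.

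\section{Signal and noise in finite samples}\label{sec:snr}

Let $M_i$ be the number of lineages at the top of the pendant edge of taxon $i$, and let $M=\sum_iM_i$. Give each such lineage $x$ a weight $w_x$, the fraction of the $k$ individuals that descend from it. Put $q_i=\sum_xw_x^2$, summed over the lineages of taxon $i$, and $\theta_i=\EE(q_i\mid M_i)$. These variables are independent across taxa.

\begin{lem}\label{lem:lineages}
We have $1/M_i\le\theta_i\le2/M_i$, $\EE\theta_i=1/m$, and $\EE M^3\lesssim m^3$. Consequently $\EE(1/M)\le1/m$, and for $j=0,1,2$,
\begin{equation}\label{eq:moments}
\EE(\theta_1M^j)\lesssim m^{j-1},\qquad \EE(\theta_1\theta_2M^j)\lesssim m^{j-2}.
\end{equation}
\end{lem}

\begin{proof}
The definition of $m$ gives $\EE q_i=1/m$, and Cauchy--Schwarz gives $q_i\ge1/M_i$. The sequence of mergers is independent of their times. So given $M_i=s$, two distinct individuals are still separate with probability
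\[
\prod_{l=s+1}^k\left(1-\frac{2}{l(l-1)}\right)=\frac{(s-1)(k+1)}{(s+1)(k-1)}.
\]
Multiplying by $(k-1)/k$ shows $1-\theta_i\ge(s-1)/(s+1)$, so $\theta_i\le2/s$.

Regard $u=\EE(M_i-1)^3$ as a function of $t$. Then
\[
u'=-\EE\left[\binom{M_i}2\big((M_i-1)^3-(M_i-2)^3\big)\right]
\le-\tfrac12\EE(M_i-1)^4\le-\tfrac12u^{4/3}.
\]
Thus $u\le\min(k,6/t)^3\lesssim m^3$. For \eqref{eq:moments}, use $M^j\lesssim\sum_iM_i^j$, independence, and $\theta_iM_i\le2$.
\end{proof}

When $f=0$ the $M$ lineages enter a single population, and the topology relating them is a Yule tree. For a fixed integer $M$, let $\PP_M$ and $\EE_M$ refer to a Yule tree with leaves $1,\dots,M$. On it, let $H$ be the depth of leaf $1$, and put $J=J_{12}$, $K_{xy}=G(J_{xy})$ and $R_x=\sum_{y\ne x}K_{xy}$. For $M\ge4$ define
\begin{align*}
\gamma_M&=\EE_{M-1}G(H)-\EE_{M-1}G(J),\\
\zeta_M&=\tfrac14\,\EE_M(K_{12}+K_{34}-K_{13}-K_{24})^2,\\
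\eta_M&=\frac{\EE_M(R_1-R_2)^2}{2(M-2)^2}.
\end{align*}
The first is a linear form in $(b_1,\dots,b_{M-2})$, and the others are quadratic forms. The form $\eta_M$ is positive definite. Indeed, every labeled caterpillar has positive probability, and on it the values of $R$ at leaves attached at depths $d$ and $d-1$ differ by $(M-d-1)b_d$.

\medskip

Tables indexed by unordered pairs of distinct taxa form a Euclidean space, with an orthogonal decomposition $W_0\oplus W_r\oplus W_u$. Here $W_0$ is spanned by the constant table $\one$, $W_r$ consists of the tables $u_i+u_j$ with $\sum_iu_i=0$, and $W_u$ consists of the tables with zero row sums. Let $A_\psi(i,j)$ be the depth of the MRCA of $i,j$ on $\psi$.

\begin{lem}\label{lem:meanvar}
Fix $k,t,b$, and let $\gamma(b)=\EE\gamma_M$. Then for a scalar $c=c(\psi,f,b)$,
\begin{equation}\label{eq:mean}
\EE S_b=c\one+f\gamma(b)A_\psi+O(f^2).
\end{equation}
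At $f=0$, the cross-covariance matrix of any $S_b$ and $S_{b'}$ acts as a scalar on each of $W_0,W_r,W_u$. For $b'=b$, the scalars on $W_u$ and $W_r$ are
\begin{equation}\label{eq:V}
V_u(b)=\EE(\theta_1\theta_2\zeta_M),\qquad
V_r(b)\asymp\EE(\theta_1\eta_M)+V_u(b).
\end{equation}
\end{lem}

\begin{proof}
Condition on the events in the pendant edges. Then $S_b(i,j)=\sum w_xw_yG(J_{xy})$, summed over the lineages $x$ of $i$ and $y$ of $j$.

Except with probability $O(f^2)$, at most one merger occurs in the internal edges. If there is none, every entry of $S_b$ has mean $\EE_MG(J)$. If only $x$ and $y$ merge, then $J_{xy}$ is distributed as $H$ under $\PP_{M-1}$, while the depth for any other pair is distributed as $J$ under $\PP_{M-1}$. The mean of $S_b$ is then a constant table, plus $\gamma_Mw_xw_y$ in entry $(i,j)$ if $x,y$ belong to distinct taxa $i,j$. Such a merger has probability $fA_\psi(i,j)+O(f^2)$. Summing over $x,y$, with $\sum w_xw_y=1$, proves \eqref{eq:mean}.

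Now let $f=0$. By symmetry of the taxa, the covariance of $S_b(p)$ and $S_{b'}(p')$ depends only on $|p\cap p'|$. The cross-covariance matrix is therefore a combination of the identity, the all-ones matrix, and the matrix $(|p\cap p'|)$. Each of these acts as a scalar on the three subspaces.

Put $\kappa_2=\EE_MK_{12}^2$, $\kappa_1=\EE_MK_{12}K_{13}$ and $\kappa_0=\EE_MK_{12}K_{34}$. Expanding the definitions gives
\[
\zeta_M=\kappa_2-2\kappa_1+\kappa_0,\qquad
\eta_M=\kappa_1-\kappa_0+\frac{\zeta_M}{M-2}.
\]
The conditional mean of $S_b(p)S_b(p')$ is $\kappa_0$ for disjoint pairs, $\kappa_0+q_i(\kappa_1-\kappa_0)$ if $p\cap p'=\{i\}$, and $\kappa_0+(q_i+q_j)(\kappa_1-\kappa_0)+q_iq_j\zeta_M$ if $p=p'=\{i,j\}$. So for $v\perp\one$,
\[
\Var\langle v,S_b\rangle=\EE\big(\theta_1(\kappa_1-\kappa_0)\big)\sum_i\Big(\sum_{j\ne i}v_{ij}\Big)^2+\EE(\theta_1\theta_2\zeta_M)\,|v|^2 .
\]
The sum over $i$ is $0$ on $W_u$ and $(n-2)|v|^2$ on $W_r$. This gives $V_u$, and
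\[
V_r=\EE\left[(n-2)\theta_1\eta_M+\theta_1\Big(\theta_2-\frac{n-2}{M-2}\Big)\zeta_M\right].
\]
The upper bound on $V_r$ follows.

For the lower bound, symmetry lets us replace $\theta_2$, both here and in $V_u$, by the average $\bar\theta$ of $\theta_2,\dots,\theta_n$. Since $\theta_i\ge1/M_i$, we have $\bar\theta\ge(n-1)/(M-1)$. For $M>n$ this implies $\bar\theta-\frac{n-2}{M-2}\ge\bar\theta/(n-1)^2$. For $M=n$ the coefficient of $\zeta_M$ vanishes, but $\zeta_n\lesssim\eta_n$ because $\eta_n$ is positive definite.
\end{proof}

Lemma \ref{lem:zeta} below shows that $\zeta_M$ is also positive definite. As $M=nk$ has positive probability, we may define, for $b\ne0$,
\[
e_r(b)=\frac{\gamma(b)^2}{V_r(b)},\qquad e_u(b)=\frac{\gamma(b)^2}{V_u(b)}.
\]
By \eqref{eq:V}, $e_r\lesssim e_u$. Also, since $J<H$, every node numbering scheme satisfies
\begin{equation}\label{eq:gammalow}
\gamma_M\ge\sum_db_d\,\PP_{M-1}(H=d),
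\end{equation}
and so has $\gamma(b)>0$.

\begin{prop}\label{prop:gain}
Let $b$ be a node numbering scheme, and let $\mathcal B\ne\{0\}$ be a real vector space spanned by integer sequences.
\begin{enumerate}
\item[(i)] With $b$, UPGMA has gain $\gtrsim e_r(b)$ for the rooted topology, and NJ has gain $\gtrsim e_u(b)$ for the unrooted topology.
\item[(ii)] A method using only the tables $\bar S_{b'}$, $b'\in\mathcal B$, has gain $\lesssim\sup_{\mathcal B\setminus\{0\}}e_r$ for the rooted topology, and gain $\lesssim\sup_{\mathcal B\setminus\{0\}}e_u$ for the unrooted topology.
\item[(iii)] With $b$, UPGMA has gain $\lesssim e_r(b)$ for the unrooted topology.
\end{enumerate}
\end{prop}

\begin{proof}
(i) Write $\gamma=\gamma(b)$ and take $N=\lceil x/f^2\rceil$. The covariance of $S_b$ is continuous in $f$. So for small $f$, Lemma \ref{lem:meanvar} shows that the projection of $\bar S_b-f\gamma A_\psi$ on $W_r\oplus W_u$ has mean squared norm $\lesssim f^2V_r/x$. If $x=C/e_r(b)$ with $C$ large, then with probability at least $1-\epsilon$ all entries of this projection are less than $f\gamma/4$ in absolute value.

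On that event UPGMA returns $\psi$. It ignores $W_0$, and we may assume inductively that its current clusters are clades. If two of them are not siblings, some pair of sibling clusters has a value of $A_\psi$ that is larger by at least $1$. Averaging the errors cannot close this gap, so the next pair joined are siblings.

NJ ignores all of $W_0\oplus W_r$. Adding $u_i+u_j$ to each distance shifts its selection criterion by a constant, and changes the reduced table by one of the same form. Modulo $W_0\oplus W_r$, the table $-2A_\psi$ is the path metric of $\psi$ with unit edges. If $x=C/e_u(b)$, then with probability at least $1-\epsilon$ the STAR table is thus equivalent to one within less than $f\gamma/2$ of $f\gamma$ times this metric. \citet{Atteson99} proved that NJ returns a binary tree's topology whenever its input differs entrywise from the tree metric by less than half the shortest edge length. This proves (i).

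\smallskip

(ii) Suppose the method succeeds along a sequence $f\to0$ with $f^2N\to x<\infty$. Let $\psi'$ be a relabeling of $\psi$ for which the correct answer is different. The laws of the method's input under $\psi$ and $\psi'$ must be at total variation distance at least $1-2\epsilon$. Gene tree probabilities are smooth in $f$, and at $f=0$ they are positive and do not depend on $\psi$. The Kullback--Leibler divergence between the two samples is therefore $O(Nf^2)$, which forces $x>0$.

Let $Y$ list the entries of $k^2S_{b'}$ as $b'$ runs over an integer basis of $\mathcal B$. The method's input is a function of the sum of $N$ copies of $Y$. The support of $Y$ is a finite set of integer vectors, independent of $\psi$ and $f$. In suitable coordinates on its affine hull, its differences generate $\mathbb Z^D$. The characteristic function of $Y$ then has modulus at most $e^{-a|u|^2}$ for $u\in[-\pi,\pi]^D$, with some $a>0$ valid for all small $f$. Fourier inversion and dominated convergence give the local central limit theorem along our sequence.

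By Scheff\'e's lemma, the total variation distance between the laws of the two sums converges to that between two normal laws. These have the covariance of $Y$ at $f=0$, and their means differ by $\sqrt x\,\mu$, where $\mu$ is the derivative of $\EE_\psi Y-\EE_{\psi'}Y$ at $f=0$. Hence
\[
(1-2\epsilon)^2\le x\,\sup_\ell\frac{\ell(\mu)^2}{\Var\ell(Y)},
\]
with the supremum over linear functionals of positive variance at $f=0$.

Choose an orthonormal basis $(v_\alpha)$ adapted to $W_0\oplus W_r\oplus W_u$. Every $\ell(Y)$ has the form $\sum_\alpha\langle v_\alpha,S_{b^\alpha}\rangle$ with $b^\alpha\in\mathcal B$, and by Lemma \ref{lem:meanvar} the summands are uncorrelated. Relabeling leaves the scalar in \eqref{eq:mean} unchanged, so
\[
\ell(\mu)=\sum_\alpha\gamma(b^\alpha)\langle v_\alpha,A_\psi-A_{\psi'}\rangle .
\]
The table $A_\psi-A_{\psi'}$ is orthogonal to $W_0$. Writing $\delta_r,\delta_u$ for its other two components, Cauchy--Schwarz gives
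\[
(1-2\epsilon)^2\le x\big(|\delta_r|^2\sup e_r+|\delta_u|^2\sup e_u\big).
\]

Let $\psi$ be the caterpillar $((\cdots((1,2),3),\dots),n)$. Exchanging $2$ and $3$ changes the unrooted topology, and since $e_r\lesssim e_u$ we obtain the unrooted claim. Exchanging $n-1$ and $n$ changes the rooted topology, and gives $(A_\psi-A_{\psi'})(p)=1_{\{n-1\in p\}}-1_{\{n\in p\}}$. This table lies in $W_r$, so $\delta_u=0$ and the rooted claim follows.

\smallskip

(iii) Again suppose success along a sequence with $f^2N\to x<\infty$, so that $x>0$. By the central limit theorem, $\sqrt N(\bar S_b-c\one)$ converges in law to $Z+\sqrt x\,\gamma A_\psi$. Here $Z$ is a centered normal table whose law is invariant under relabeling. For $p\ne p'$, the difference of the corresponding unit tables has non-zero row sums, so $\Var(Z(p)-Z(p'))\gtrsim V_r$.

Except with probability $\lesssim\sqrt{xe_r(b)}$, the entries of $Z$ therefore differ pairwise by more than $n\sqrt x\,\gamma$. In that case the first pair joined by UPGMA is the one maximizing $Z$. That maximizer is uniform on all pairs, and at most $n/2$ pairs are cherries of the unrooted species tree. Thus $1-\epsilon-\frac1{n-1}\lesssim\sqrt{xe_r(b)}$, and the left side exceeds $1/6$.
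\end{proof}

\section{STAR and Yule trees}\label{sec:yule}

In this section $M\ge4$ is a fixed integer and $\PP=\PP_M$. The sequence $b$ may have entries of either sign. We need this generality because a STAR-based method can subtract one table from another.

The two root subtrees of a Yule tree, taken in random order, have a first size uniform on $\{1,\dots,M-1\}$. Given their sizes they are independent Yule trees, with labels assigned uniformly \citep{Harding71}. Let $X_d$ count the leaves below the ancestor of leaf $1$ at depth $d$, with $X_d=1$ for $d\ge H$. Then $(X_d)$ is a Markov chain started at $M$, which moves from $s\ge2$ to $j\in\{1,\dots,s-1\}$ with probability $2j/(s(s-1))$. In particular,
\begin{equation}\label{eq:contract}
\EE(X_{d+1}-1\mid X_d)\le\tfrac23(X_d-1),\qquad
\PP(J\ge d)=\frac{\EE(X_d-1)}{M-1}\le\left(\tfrac23\right)^d .
\end{equation}

The generating function of $H$ is classical; see \citet{CKMR05}, equations (6), (7) and (22). For fixed $z\ge1$ it is
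\begin{equation}\label{eq:phi}
\phi_M(z)=\EE z^H=\prod_{j=1}^{M-1}\frac{j-1+2z}{j+1}\asymp M^{2z-2}.
\end{equation}
Define the tilted law by $\PP^z(H=d)=z^d\PP(H=d)/\phi_M(z)$. By \eqref{eq:phi}, under this law $H$ is a sum of independent Bernoulli variables, with mean and variance $2z\log M+O(1)$. The Berry--Esseen theorem shows that it is asymptotically normal, with all atoms $\lesssim1/\sqrt{\log M}$. So with $p_d=\PP_{M-1}(H=d)$,
\begin{equation}\label{eq:l2}
\sum_dz^{2d}p_d^2\lesssim\frac{M^{4z-4}}{\sqrt{\log M}}.
\end{equation}

The Markov property gives $\EE(\phi_{X_d}(z);H>d)=z^{-d}\phi_M(z)\PP^z(H>d)$. Now $\phi_s(3/2)=(s+1)/2$ and $\phi_s(2)=(s+1)(s+2)/6$, and $H>d$ exactly when $X_d\ge2$. Therefore
\begin{align}
\EE(X_d-1)&\asymp M\left(\tfrac23\right)^d\,\PP^{3/2}(H>d),\label{eq:X1}\\
\EE(X_d-1)^2&\asymp M^2\,2^{-d}\,\PP^{2}(H>d).\label{eq:X2}
\end{align}

\begin{lem}\label{lem:eta}
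For all sufficiently large $M$ and all real $b$,
\[
\eta_M\gtrsim\sum_{2\le d\le3.5\log M}2^{-d}b_d^2 .
\]
\end{lem}

\begin{proof}
The event $\{J=0,\ X_1\ge M/2\}$ has probability $\gtrsim1$. Given this event and $X_1$, the variables $R_1$ and $R_2$ depend on different root subtrees, and so are independent. It is thus enough to bound $\Var(R_1\mid X_1)/M^2$ from below when $X_1\ge M/2$. We condition on such a value of $X_1$ from now on.

We have $R_1=\sum_db_d(X_d-1)$. Given the $X_d$ with indices of one parity, the remaining ones are independent, and each depends only on its two neighbors. Averaging over the two parities gives
\[
\Var R_1\ge\frac12\sum_{d\ge2}b_d^2\ \EE\Var(X_d\mid X_{d-1},X_{d+1}).
\]

Given $X_{d-1}=s\ge3$, the expected conditional variance here is $\gtrsim s^2$. For large $s$, this is because $s/4\le X_{d+1}\le s/2$ with probability $\gtrsim1$, and $X_d$ then has law proportional to $1/(j-1)$ on $X_{d+1}<j<s$. For each remaining $s\ge3$ the expectation is positive, since $X_{d+1}=1$ is compatible with both $X_d=1$ and $X_d=2$.

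The coefficient of $b_d^2$ is therefore $\gtrsim\EE(X_{d-1}^2;X_{d-1}\ge3)\ge\EE(X_d-1)^2$. Apply \eqref{eq:X2} to the subtree with $X_1$ leaves. Under $\PP^2$ its leaf depth is concentrated near $4\log M$, so this expectation is $\gtrsim M^22^{-d}$ for $d\le3.5\log M$.
\end{proof}

For $\zeta_M$ we need a bound that covers every depth. Put $F(d)=G(d)-G(1)$, and for $2\le d\le M-2$ let
\[
\pi_d=\PP(J_{14}=0,\ J_{13}=1,\ J_{12}=d)>0 .
\]

\begin{lem}\label{lem:zeta}
For all $M\ge4$ and all real $b$,
\begin{equation}\label{eq:zeta}
\zeta_M\gtrsim b_1^2+\sum_{d=2}^{M-2}\pi_dF(d)^2 .
\end{equation}
Moreover, for all sufficiently large $M$,
\begin{enumerate}
\item[(i)] $\pi_d\gtrsim(2/3)^d$ for $2\le d\le2.9\log M$;
\item[(ii)] $p_d^2/\pi_d\lesssim d^2z^{-d}M^{2z-1}\log^2M$ for $2\le d\le M-2$ and $z\in\{3/2,2\}$;
\item[(iii)] $\sum_{d=2}^{M-2}\PP_{M-1}(J=d)^2/\pi_d\lesssim\log^2M$.
\end{enumerate}
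\end{lem}

\begin{proof}
The contrast $K_{12}+K_{34}-K_{13}-K_{24}$ equals $F(d)$ on the event defining $\pi_d$. It equals $2b_1$ on the event $\{J_{13}=0,\ J_{12}=J_{34}=1\}$. This last event has probability $\gtrsim1$: the root separates $\{1,2\}$ from $\{3,4\}$ with probability $\gtrsim1$, and by \eqref{eq:contract} each pair then splits at once with probability at least $1/3$. The events are disjoint, so \eqref{eq:zeta} follows.

Let $U=(M-X_1)(X_1-X_2)$ and $\Delta_d=X_d-X_{d+1}$. As labels are uniform,
\[
\pi_d=\frac{\EE(U\Delta_d)}{(M-1)(M-2)(M-3)},\qquad \PP(J=d)=\frac{\EE\Delta_d}{M-1}.
\]
For $1\le s'<s<M$ we have $\PP(X_1=s,X_2=s')\le4/(M(M-1))$. Summing two harmonic series gives
\begin{equation}\label{eq:U}
\EE(U^{-1};H\ge2)\lesssim M^{-2}\log^2M .
\end{equation}

(i) With probability $\gtrsim1$ we have $2M/3\le X_1\le3M/4$ and $M/4\le X_2\le M/2$, and then $U\gtrsim M^2$. Apply \eqref{eq:contract} and \eqref{eq:X1} to the subtree with $X_2$ leaves. Under $\PP^{3/2}$ its leaf depth is concentrated near $3\log M$, so
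\[
\EE(\Delta_d\mid X_1,X_2)\ge\tfrac13\EE(X_d-1\mid X_2)\gtrsim M(2/3)^d .
\]

(ii) On $\{H=d+1\}$ we have $\Delta_d\ge1$. By Cauchy--Schwarz,
\[
\PP(H=d+1)^2\le\EE(U\Delta_d)\,\EE(U^{-1};H=d+1)\le M^3\pi_d\,z^{-d}\,\EE(z^HU^{-1};H\ge2).
\]
On $\{H\ge2\}$, $\EE(z^H\mid X_1,X_2)=z^2\phi_{X_2}(z)\lesssim M^{2z-2}$. In view of \eqref{eq:U}, it remains to show that $p_d\le d\,\PP(H=d+1)$. Expanding \eqref{eq:phi},
\[
\PP_M(H=d+1)=\frac{2^{d+1}}{M(M-1)}\sum_{\substack{B\subseteq\{1,\dots,M-2\}\\|B|=d}}\ \prod_{j\in B}\frac1j .
\]
The corresponding formula for $p_d$ has a prefactor that is no larger, and runs over the $(d-1)$-element subsets $B$ of $\{1,\dots,M-3\}$. The injection $B\mapsto\{1\}\cup(B+1)$ multiplies each term by $\prod_{j\in B}\frac j{j+1}\ge1/d$, as required.

(iii) By Cauchy--Schwarz again, $\PP(J=d)^2\le M\pi_d\,\EE(\Delta_dU^{-1};H\ge2)$. Since $\sum_d\Delta_d\le M$, \eqref{eq:U} proves the claim with $\PP_M$ in place of $\PP_{M-1}$. With probability at least $5/6$, the first merger among $M$ lineages is not that of $1$ and $2$. Hence $\PP_{M-1}(J=d)\le\frac65\PP_M(J=d)$, which completes the proof.
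\end{proof}

We can now bound the signal by the noise, for all sequences at once.

\begin{prop}\label{prop:key}
For all $M\ge4$ and all real $b$,
\[
\gamma_M^2\lesssim g_u(M)\,\frac{\zeta_M}{M^2}
\qquad\text{and}\qquad
\gamma_M^2\lesssim g_r(M)\left(\frac{\eta_M}M+\frac{\zeta_M}{M^2}\right).
\]
\end{prop}

\begin{proof}
By \eqref{eq:zeta} the form $\zeta_M$ is positive definite, which settles any bounded range of $M$. So let $M$ be large. Since $F(1)=0$ and $H\ge1$,
\[
\gamma_M=\sum_{d\ge2}p_dF(d)-\EE_{M-1}F(J).
\]
As $F(0)=-b_1$, Cauchy--Schwarz with \eqref{eq:zeta} and Lemma \ref{lem:zeta}(iii) gives $(\EE_{M-1}F(J))^2\lesssim\zeta_M\log^2M$. This is within both of the stated bounds.

In the same way, Lemma \ref{lem:zeta}(ii) gives, for a constant $a>0$,
\begin{equation}\label{eq:tail}
\Big(\sum_{d>a\log M}p_dF(d)\Big)^2\lesssim\zeta_M\,M^{2z-1-a\log z}\log^4M .
\end{equation}

For the first bound take $a=2.9$ and $z=3/2$. The exponent in \eqref{eq:tail} is less than $0.83$, while $2\sqrt6-4>0.89$. For the remaining depths, Lemma \ref{lem:zeta}(i), \eqref{eq:zeta} and \eqref{eq:l2} yield
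\[
\Big(\sum_{2\le d\le a\log M}p_dF(d)\Big)^2
\lesssim\zeta_M\sum_d\left(\tfrac32\right)^dp_d^2
\lesssim\zeta_M\frac{M^{2\sqrt6-4}}{\sqrt{\log M}} .
\]

For the second bound take $a=3.5$ and $z=2$. The exponent in \eqref{eq:tail} is now less than $0.58$, while $4\sqrt2-5>0.65$. For the remaining depths we use $F(d)=b_2+\dots+b_d$ to write
\[
\Big|\sum_{2\le d\le a\log M}p_dF(d)\Big|
\le\sum_{l\ge0}2^{-l/2}\sum_{2\le d\le a\log M}\big(2^{-d/2}|b_d|\big)\big(2^{(d+l)/2}p_{d+l}\big).
\]
By Cauchy--Schwarz, Lemma \ref{lem:eta} and \eqref{eq:l2}, the square of the right side is $\lesssim\eta_MM^{4\sqrt2-4}/\sqrt{\log M}$.
\end{proof}

\section{Efficient node numbering schemes}\label{sec:proofs}

From here on, $M$ is again the random number of lineages of Section \ref{sec:snr}.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $g$ be $g_r$ or $g_u$. On $[2,\infty)$ the function $g(x)$ increases and $g(x)/x^3$ decreases, so $g(M)\le g(m)(1+M^3/m^3)$. By Lemma \ref{lem:lineages}, $\EE g(M)\lesssim g(m)$. For any real $b\ne0$,
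\[
\gamma(b)^2\le\EE g(M)\cdot\EE\frac{\gamma_M^2}{g(M)} .
\]
Since $1/M\le\theta_i$, Proposition \ref{prop:key} and \eqref{eq:V} bound the last factor by a constant times $V_r(b)$ or $V_u(b)$, respectively. Hence
\[
e_r(b)\lesssim g_r(m),\qquad e_u(b)\lesssim g_u(m).
\]
Part (a) follows from Proposition \ref{prop:gain}(ii), with $\mathcal B$ the space of all sequences. Part (c) follows from Proposition \ref{prop:gain}(iii).

\smallskip

For (b), let $b_d=\rho^d$ for $d\in I$ and $b_d=0$ otherwise, where $I$ is either the window or the set of all depths. By \eqref{eq:gammalow},
\[
\gamma_M\ge\phi_{M-1}(\rho)\,\PP^\rho_{M-1}(H\in I)\ge0 .
\]
Lemma \ref{lem:lineages} and Markov's inequality give a constant $C$ such that $m/4\le M\le Cm$ with probability at least $1/2$. For such $M$, the tilted mean and variance of $H$ are $2\rho\log m+O(1)$. Asymptotic normality then gives $\PP^\rho_{M-1}(H\in I)\gtrsim1$ once $m$ is large. Thus
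\begin{equation}\label{eq:signal}
\gamma(b)\gtrsim m^{2\rho-2}.
\end{equation}

To bound the noise, let $\omega(M)=\sqrt{\log m}$ for the windowed scheme and $\omega(M)=\log M$ for the geometric one. In both cases $\omega(M)\le\omega(m)+M/m$. Also $\sum_{d\in I}\PP_M^z(H>d)\lesssim\omega(M)$ for $z\in\{3/2,2\}$, since this sum is at most $|I|$ and at most the tilted mean of $H$. A geometric sum is comparable to its largest term, so
\begin{equation}\label{eq:zetaup}
\zeta_M\lesssim\EE_MG(J)^2\lesssim\sum_{d\in I}\rho^{2d}\,\PP_M(J\ge d)
\lesssim\frac1M\sum_{d\in I}\rho^{2d}\,\EE_M(X_d-1).
\end{equation}

If $\rho=\sqrt{3/2}$, then \eqref{eq:X1} gives $\zeta_M\lesssim\omega(M)$. By \eqref{eq:moments}, $V_u\lesssim\omega(m)/m^2$, and \eqref{eq:signal} yields
\[
e_u(b)\gtrsim m^{2\sqrt6-2}/\omega(m).
\]

If $\rho=\sqrt2$, then \eqref{eq:zetaup}, \eqref{eq:X2} and $X_d-1\le(X_d-1)^2$ give $\zeta_M\lesssim M\omega(M)$. Expanding the square of $R_1=\sum_{d\in I}\rho^d(X_d-1)$ and using \eqref{eq:contract},
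\[
\EE_MR_1^2\le2\sum_{d\in I}2^d\,\EE_M(X_d-1)^2\sum_{l\ge0}\Big(\frac{2\sqrt2}3\Big)^l\lesssim M^2\omega(M).
\]
So $\eta_M\lesssim\omega(M)$. By \eqref{eq:moments} and \eqref{eq:V}, $V_r\lesssim\omega(m)/m$, and \eqref{eq:signal} yields
\[
e_r(b)\gtrsim m^{4\sqrt2-3}/\omega(m).
\]
Proposition \ref{prop:gain}(i), together with part (a), now gives (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:standard}]
Here $d-\frac12\le G(d)\le d$. We have $\EE_{M-1}H=2\log M+O(1)$, and the moments of $J$ are bounded by \eqref{eq:contract}. Since \eqref{eq:gammalow} gives $\gamma_M\ge1/2$, it follows that $\gamma_M\asymp\log M$. Jensen's inequality places $\EE\log M$ between $-\log\EE(1/M)$ and $\log\EE M$, so $\gamma(b)\asymp\log m$.

Both $\zeta_M$ and $\eta_M$ are $\lesssim\EE_MJ^2\lesssim1$. Both are also $\gtrsim1$. For $\zeta_M$ this is \eqref{eq:zeta}. For $\eta_M$ it follows from Lemma \ref{lem:eta} when $M$ is large, and from positive definiteness otherwise. Thus $V_u\asymp m^{-2}$ and $V_r\asymp m^{-1}$, so that
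\[
e_r(b)\asymp m\log^2m,\qquad e_u(b)\asymp m^2\log^2m .
\]
Apply Proposition \ref{prop:gain}, with $\mathcal B$ spanned by $2b$.
\end{proof}

\begin{rmk}
Our species trees have equal pendant edges, and so need not be ultrametric. Lengthening the pendant edges by $O(f)$ to make them ultrametric changes neither theorem. Equation \eqref{eq:mean} still holds, with a different scalar $c$, and the distribution at $f=0$ is the same.
\end{rmk}

\section{Discussion}

Node numbering schemes that are equally consistent can be far from equally efficient. For the radiations studied here, the best scheme needs fewer loci than the standard one by a factor of about $m^{1.657}$ for the rooted topology and $m^{0.899}$ for the unrooted topology, ignoring logarithms. Nearly all of this improvement is available from one fixed geometric scheme for each target, with no change to the algorithm. Comparing many numberings may still be useful as a check on the model, but it can reduce the number of loci by only a constant factor beyond the best single scheme.

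The comparison of UPGMA with NJ has a simple explanation. When many individuals are averaged, the largest fluctuations in the standard STAR table that distinguish one pair of taxa from another have the form $u_i+u_j$. NJ is blind to these, while UPGMA responds to them. The position of the root is recorded in the same component, so no method using that table can avoid this noise when the rooted topology is wanted.

Our results have three restrictions. First, we let $f\to0$ with $m$ fixed, and we have not tracked constants. We therefore do not know how large the advantage is for a given edge length and a modest sample of individuals. Second, the lower bound concerns the tables of distances between distinct taxa that STAR uses. It does not cover methods that also use distances within a taxon, or other features of the gene trees. Third, gene trees were assumed correct. The optimal schemes put their weight on recent coalescences, which may be poorly resolved by sequence data, and it would be useful to know how estimation error changes the best ratio.

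\end{document}
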